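# Characterizing Communication in Federated Learning via the k-Median Costs of the Client Similarity Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning trains one model across many clients, and knowing which clients resemble one another ought to reduce communication. Existing complexity theory compresses this knowledge into one or two constants, so it cannot say what a similarity graph is worth. We answer this question for every graph. Suppose that the edge lengths bound the Hessian differences between $C$ clients, and let $\rho_k$ be the optimal $k$-median cost of the graph. For $\mu$-strongly convex losses, the optimal number of client contacts is $C+\max_k\sqrt{k\rho_k/\mu}$, up to a factor $C^{o(1)}\log(1/\epsilon)$. For nonconvex losses with initial gap $\Delta$, it is $C+\max_k\sqrt k\,\rho_k\,\Delta/\epsilon^2$, up to a factor $O(\log^{3/2}C)$. The lower bounds hold separately on each graph, for randomized algorithms with arbitrarily many local steps. The convex upper bound rests on a dimension-free generalization inequality for cohorts sampled from the graph. On a path, for instance, it replaces the factor $C^{3/4}$ of earlier methods by $C^{o(1)}$.

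## 1 Introduction

In federated learning the data stay on the devices that produced them, and a server reaches these devices over slow links. The main cost of training is therefore the number of times that a client is contacted.

Formally, the clients $\mathcal C=\{1,\dots,C\}$, with $C\ge4$, hold differentiable losses $f_i:\mathbb R^D\to\mathbb R$. Starting from $w=0$, the server minimizes
$$f(w)=\sum_{i=1}^Cp_if_i(w),\qquad p_i>0,\qquad\sum_{i=1}^Cp_i=1 .$$

Buttaci and Calafiore [1] proposed giving the server a graph of mutual client similarities before training starts. Their clients evaluate gradients at points shifted toward their neighbors' models. Their convergence bounds, however, depend on the graph only through the aggregation weights, and so they do not measure the benefit of the graph itself.

**Contributions.** We address two questions left open by that proposal.

1. *Which property of a similarity graph governs the communication needed for training?*
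2. *Which algorithm obtains the full benefit of a given graph?*

The property is the sequence of $k$-median costs $\rho_k$, and it enters through
$$\Lambda_1=\max_{k\ge1}k\rho_k\qquad\text{and}\qquad\Lambda_{1/2}=\max_{k\ge1}\sqrt k\,\rho_k .$$

In Section 3 we build a recursive method that repeatedly replaces the network by a smaller cohort. For strongly convex losses it uses $C^{o(1)}(C+\sqrt{\Lambda_1/\mu})\log(1/\epsilon)$ contacts, with no dependence on the smoothness of the losses or on $D$ (Theorem 1). A multilevel method for nonconvex losses uses $O(C+\log^{3/2}(C)\Lambda_{1/2}\Delta/\epsilon^2)$ contacts (Theorem 2).

In Section 4.2 we show that, on every graph and for every choice of weights, no algorithm can improve the dependence on $\Lambda_1$ or $\Lambda_{1/2}$ (Theorems 3 and 4). The results also cover convex losses without strong convexity. To our knowledge, they are the first characterization of communication complexity for arbitrary pairwise similarities.

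## 2 Related works

Most of the theory assumes a single bound $\delta$ on Hessian dissimilarity, following DANE [2]. With full participation, $\sqrt{\delta/\mu}\log(1/\epsilon)$ rounds are necessary [3] and sufficient [4]. Client sampling reduces the number of contacts to $O((C+C^{3/4}\sqrt{\delta/\mu})\log(1/\epsilon))$ [5, 6]. This is nearly optimal when similarity holds only in a mean-square sense [6], a weaker assumption than ours. For nonconvex losses the corresponding bound is $O(C+\sqrt C\delta\Delta/\epsilon^2)$ [7]. Wang [8] studies caps on the cohort size.

**Neighborhoods and clusters.** Neighboring examples were used for variance reduction in [9], and clusters were used for client sampling in [10]. The closest upper bound is due to Allen-Zhu, Yuan and Sridharan [11]. For regularized least squares and one given clustering, they obtain a rate of the same shape as the cluster row of Table 1. The works [12, 13] allow two similarity constants. These results do not cover general graphs, in which many scales matter at once.

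**Upper bound techniques.** We use the acceleration scheme of Monteiro and Svaiter [14] and the gradient correction of [2, 15]. The recursion is in the spirit of recursive preconditioning [16]. Lemma 1 is proved by replace-one stability [17, 18]. Its new feature is that similar clients stabilize one another, so the losses need not be Lipschitz or smooth. The nonconvex method combines SARAH [19] with multilevel Monte Carlo [20].

**Lower bound techniques.** Dereich, Müller-Gronbach and Ritter [21] related quantization to the quadrature of Lipschitz functions, and we borrow their bump functions. Random chains with flat regions come from [22, 23], and randomly assigned chain links appear in [8]. Peng, Tang and Jia [24] proved the $\sqrt C$ lower bound for individually smooth nonconvex finite sums by spreading each hidden direction over all components. Our nonconvex instance follows the same principle.

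## 3 Our multiscale algorithmic framework

### 3.1 A graph-based model of similarity and communication

**Definition 1.** A *similarity graph* is a connected graph on $\mathcal C$ with nonnegative edge lengths. We write $d$ for its shortest-path distance and $\delta$ for its diameter. Its *$k$-median cost* is
$$\rho_k=\min_{S\subseteq\mathcal C,\ 1\le|S|\le k}\ \sum_ip_i\,d(i,S).$$

**Definition 2.** An *algorithm* knows $d$, $p$ and the problem parameters, and makes an adaptive, possibly randomized sequence of queries.

- A gradient query $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$.
- For convex losses, a local solve $(i,\sigma,g)$ with $\sigma>0$ returns the minimizer of $f_i+\frac\sigma2\|\cdot\|^2+\langle g,\cdot\rangle$.

A *contact* is a maximal run of consecutive queries to the same client.

Local steps are thus free, and the server may see all of them.

Put $h=\lceil\log_2C\rceil$. For $0\le\ell<h$, fix a set $S_\ell$ attaining $\rho_{2^\ell}$, and put $S_h=\mathcal C$. Write $S_0=\{s\}$. Let $\pi_\ell(i)$ be a nearest point to $i$ in $S_\ell$, with $\pi_h(i)=i$. Finally, define
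$$v_i=\sum_{\ell=0}^h2^\ell d(i,S_\ell),\qquad V=\sum_ip_iv_i\le h\Lambda_1 .$$
Constant-factor approximations of the sets $S_\ell$ would affect only the constants in our results.

### 3.2 Intuitive algorithm idea

When the losses are $\lambda$-strongly convex, a random cohort of roughly $\sqrt{V/\lambda}$ clients can stand in for the whole network. To minimize the cohort's objective, we use an accelerated proximal method whose subproblems are $R^2\lambda$-strongly convex. There are about $R$ subproblems, and each can be represented by a cohort that is $R$ times smaller. Every scale therefore has about the same cost. The recursion stops when one client suffices.

### 3.3 Formulation

Let $R$ be the least power of two with $\log_2R\ge\sqrt{h\log_2h}$. Set
$$K=\log_2(8R^2),\qquad\theta=\frac1{512R^4},\qquad\beta=\frac1{1+\theta},\qquad M=\frac{2J}\theta+4,$$
where $J$ is the least integer with $\beta^{2J}\le\theta/C$.

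An objective $F=\sum_iq_iF_i$ is *admissible* if $q$ is a probability vector with $\sum_iq_iv_i=V$, and each $F_i$ equals $f_i$ plus one common known function of the form $\frac\sigma2\|\cdot\|^2+\text{affine}$, with $\sigma\ge0$. Its *size* is the number of nonzero weights. The objective $f$ is admissible, and every admissible objective satisfies
$$\sum_iq_i\,d(i,S_\ell)\le2^{-\ell}V.\tag{1}$$

**The surrogate.** Let $\Psi=\sum_iq_i\Psi_i$ be admissible, with every $\Psi_i$ $\lambda$-strongly convex. Suppose that $m=\sqrt{V/\lambda}$ lies in $(1,C]$, and put $\ell=\lceil\log_2m\rceil$.

Split the clients into cells $\pi_\ell^{-1}(c)$, $c\in S_\ell$, and discard the cells of zero $q$-mass. Let $P_c$ be the mass of cell $c$. Let $r_c$ and $\bar v_c$ be the means of $d(i,c)$ and $v_i$ under $q(\cdot\mid c)$. The probability vectors $\nu$ on the cell with
$$\sum_i\nu_i\,d(i,c)=r_c,\qquad\sum_i\nu_iv_i=\bar v_c$$
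form a polytope that contains $q(\cdot\mid c)$. Its vertices have at most three nonzero entries. Write $q(\cdot\mid c)$ as the mean of a random vertex, and draw
$$b_c=M\big(1+\lfloor2P_cr_c/\lambda\rfloor\big)$$
copies $\nu_a$ of that vertex, each with weight $\omega_a=P_c/b_c$. All draws in all cells are independent. With $\tilde q=\sum_a\omega_a\nu_a$, the *surrogate of $\Psi$ at $y$* is
$$\tilde\Psi(w)=\sum_i\tilde q_i\Psi_i(w)+\Big\langle\nabla\Psi(y)-\sum_i\tilde q_i\nabla\Psi_i(y),\,w\Big\rangle .$$

Write $w_F$ for a minimizer of $F$. The next lemma says that the cohort's solution generalizes to the clients that were not sampled.

**Lemma 1.** *The surrogate is admissible and has size at most $12Mm$. Moreover,*
$$\mathbb E\|w_{\tilde\Psi}-w_\Psi\|^2\le4\theta\,\|\nabla\Psi(y)\|^2/\lambda^2 .$$

The proof evaluates the losses at the points $\beta^lw+(1-\beta^l)y$, which have the form of the perturbed iterates of [1].

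**The convex method.** Call $y$ a *$\lambda$-proximal point of $F$ at $z$* if
$$\|\nabla F(y)+\lambda(y-z)\|\le\lambda\|y-z\|.\tag{2}$$

> **Algorithm 1.**
>
> $\mathrm{Prox}(F,z,\lambda)$:
>
> 1. If $\lambda\ge V$, return the minimizer of $F_s(w)+\langle\nabla F(z)-\nabla F_s(z),w\rangle+\frac\lambda2\|w-z\|^2$.
> 2. Put $\Psi=F+\frac\lambda2\|\cdot-z\|^2$ and $y\leftarrow\mathrm{Prox}(\Psi,z,R^2\lambda)$.
> 3. While $\|\nabla\Psi(y)\|>\lambda\|y-z\|$:
>    - draw a fresh surrogate $\tilde\Psi$ of $\Psi$ at $y$;
>    - set $x\leftarrow y$, then repeat $K$ times: $x\leftarrow\mathrm{Acc}(\tilde\Psi,x,R^2\lambda,4R)$;
>    - set $y'\leftarrow\mathrm{Prox}(\Psi,x,R^2\lambda)$;
>    - if $\|\nabla\Psi(y')\|\le\frac12\|\nabla\Psi(y)\|$, accept: $y\leftarrow y'$.
> 4. Return $y$.
>
> $\mathrm{Acc}(F,y_0,\lambda,N)$: Put $A_0=0$ and $u_0=y_0$. For $t=0,\dots,N-1$, let $a_t>0$ solve $\lambda a_t^2=A_t+a_t$, and set
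> $$A_{t+1}=A_t+a_t,\qquad z_t=\frac{A_ty_t+a_tu_t}{A_{t+1}},$$
> $$y_{t+1}=\mathrm{Prox}(F,z_t,\lambda),\qquad u_{t+1}=u_t-a_t\nabla F(y_{t+1}).$$
> Return $y_N$.

**The nonconvex method.** For $1\le\ell\le h$, put
$$\varphi_{\ell i}=f_{\pi_\ell(i)}-f_{\pi_{\ell-1}(i)},\qquad d_{\ell i}=d(\pi_\ell(i),\pi_{\ell-1}(i)).$$
Let $\varphi_\ell=\sum_ip_i\varphi_{\ell i}$ and $L_\ell=\sum_ip_id_{\ell i}$, so that $f=f_s+\sum_\ell\varphi_\ell$.

> **Algorithm 2.** Start from $w_0=0$. For $t=0,\dots,T-1$:
>
> 1. For each $\ell$, set $e_t^\ell=\nabla\varphi_\ell(w_t)$ if $2^\ell$ divides $t$. Otherwise draw $i$ independently with probability $p_id_{\ell i}/L_\ell$, and set
> $$e_t^\ell=e_{t-1}^\ell+\frac{L_\ell}{d_{\ell i}}\big(\nabla\varphi_{\ell i}(w_t)-\nabla\varphi_{\ell i}(w_{t-1})\big).$$
> The increment is zero if $L_\ell=0$.
> 2. Client $s$ runs gradient descent from $w_t$, with step size $1/(L+\lambda)$, on
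> $$\Theta_t(w)=f_s(w)+\Big\langle\sum_\ell e_t^\ell,w\Big\rangle+\frac\lambda2\|w-w_t\|^2 .$$
> Let $w_{t+1}$ be the first iterate with $\|\nabla\Theta_t\|\le\epsilon/4$.
>
> Return a uniformly random $\hat w$ from $w_1,\dots,w_T$.

## 4 Theoretical analysis

A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

**Assumption 1 (Graph similarity).** For all $i,j$, the function $f_i-f_j$ is $d(i,j)$-smooth.

It is enough to require this on the edges. For twice differentiable losses it reads $\|\nabla^2f_i-\nabla^2f_j\|\le d(i,j)$. The gradients and minimizers of different clients may be arbitrarily far apart.

**Assumption 2 (Convexity).** Each $f_i$ is $\mu$-strongly convex with $\mu\ge0$, and $f$ has a minimizer $w_\star$.

**Assumption 3 (Smooth and lower bounded objective).** Each $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

### 4.1 Convergence analysis of our algorithms

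**Theorem 1 (Convergence for convex loss).** *Let Assumptions 1 and 2 hold. There is a factor $\Xi_C=\exp(O(\sqrt{\log C\log\log C}))=C^{o(1)}$, depending only on $C$, with the following properties.*

*(a) Let $\mu>0$, $\epsilon\in(0,1/2]$ and $\lambda=\max\{\mu,V/C^2\}$. Starting from $0$, apply $\mathrm{Acc}(f,\cdot,\lambda,\lceil4\sqrt{\lambda/\mu}\rceil)$ successively $\lceil\log_2(1/\epsilon)\rceil$ times. The output satisfies $\|\hat w-w_\star\|\le\epsilon\|w_\star\|$ almost surely, and the expected number of contacts is at most*
$$\Xi_C\Big(C+\sqrt{\Lambda_1/\mu}\Big)\log\frac1\epsilon .$$

*(b) Let $\mu=0$, $\|w_\star\|\le W$ and $\lambda=\max\{\epsilon/W^2,V/C^2\}$. The output of $\mathrm{Acc}(f,0,\lambda,\lceil W\sqrt{2\lambda/\epsilon}\rceil)$ satisfies $f(\hat w)-f(w_\star)\le\epsilon$ almost surely. The expected number of contacts is at most $\Xi_C(C+W\sqrt{\Lambda_1/\epsilon})$.*

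These bounds hold even if every single query is charged as a contact.

**Theorem 2 (Convergence for nonconvex loss).** *Let Assumptions 1 and 3 hold. Run Algorithm 2 with $\lambda=\max\{12\sqrt h\,\Lambda_{1/2},\epsilon^2/\Delta\}$ and $T=\lceil144\lambda\Delta/\epsilon^2\rceil$. Then $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2/4$, and the number of contacts is*
$$O\big(C+\log^{3/2}(C)\,\Lambda_{1/2}\Delta/\epsilon^2\big).$$
*The expected number of local gradient steps is $O((L+\lambda)\Delta/\epsilon^2)$.*

### 4.2 Lower bounds on every graph

We say that a task *requires $N$ contacts* if the following holds for every finite $Q$ and all sufficiently large $D$. No algorithm that always makes at most $Q$ queries and fewer than $N$ contacts solves every instance in $\mathbb R^D$ with probability at least $2/3$.

The budget $Q$ affects only the dimension. The expected query counts of our algorithms are bounded independently of $D$, so the lower bounds apply to them after truncation by Markov's inequality.

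**Theorem 3 (Lower bound for convex loss).** *Fix any similarity graph and any weights, and consider the instances satisfying Assumptions 1 and 2.*

*(a) For $\mu>0$ and $\epsilon\in(0,1/4]$, finding $\hat w$ with $\|\hat w-w_\star\|\le\epsilon\|w_\star\|$ requires*
$$\Omega\Big(C+\sqrt{\Lambda_1/\mu}\,\log\frac1\epsilon\Big)\ \text{contacts}.$$

*(b) For $\mu=0$ and $\|w_\star\|\le W$, finding $\hat w$ with $f(\hat w)-f(w_\star)\le\epsilon$ requires $\Omega(C+W\sqrt{\Lambda_1/\epsilon})$ contacts.*

**Theorem 4 (Lower bound for nonconvex loss).** *Fix any similarity graph and any weights, and let $L\ge c_0(\delta+\epsilon^2/\Delta)$ for a suitable absolute constant $c_0$. Under Assumptions 1 and 3, finding $\hat w$ with $\|\nabla f(\hat w)\|\le\epsilon$ requires*
$$\Omega\big(C+\Lambda_{1/2}\Delta/\epsilon^2\big)\ \text{contacts}.$$

All implied constants are absolute.

## 5 Discussion

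**What different graphs are worth.** Table 1 evaluates the results for uniform weights and diameter $\delta$. On a grid of fixed dimension $r$, one has $\rho_k\asymp\delta k^{-1/r}$ for $k\le C/2$. The cluster row has $n$ equal clusters, where $2\le n\le C/2$, with distance $\delta$ across clusters and $\delta'\le\delta$ within them.

*Table 1: Contacts beyond the additive term $C$, omitting $C^{o(1)}$ and $\log(1/\epsilon)$.*

| | Strongly convex | Nonconvex |
|---|---|---|
| Earlier bounds using only $\delta$ [6, 7] | $C^{3/4}\sqrt{\delta/\mu}$ | $\sqrt C\,\delta\Delta/\epsilon^2$ |
| All distances equal | $\sqrt{C\delta/\mu}$ | $\sqrt C\,\delta\Delta/\epsilon^2$ |
| $n$ clusters | $\sqrt{(n\delta+C\delta')/\mu}$ | $(\sqrt n\,\delta+\sqrt C\,\delta')\Delta/\epsilon^2$ |
| Grid, $r\ge2$ | $C^{1/2-1/(2r)}\sqrt{\delta/\mu}$ | $C^{1/2-1/r}\delta\Delta/\epsilon^2$ |
| Path | $\sqrt{\delta/\mu}$ | $\delta\Delta/\epsilon^2$ |

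Two critical dimensions appear. The multiplicative power of $C$ vanishes in dimension one for convex losses, and up to dimension two for nonconvex losses.

**A spanning tree bound.** Let $\mathcal T$ be the length of a minimum spanning tree. Cut a tour of length $2\mathcal T$ into $k$ equal arcs, and choose one client on each arc that contains any. This gives $\rho_k\le2\mathcal T/k$, so $\Lambda_1\le2\mathcal T$ for all weights. Hence $C^{o(1)}(C+\sqrt{\mathcal T/\mu})\log(1/\epsilon)$ contacts always suffice.

**The misalignment graph.** The graph of [1] is built from each client's leading principal direction $m_i$, through $\mathrm{mis}(i,j)=\|m_i-m_j\|^2/4$. Consider least squares losses whose Hessians have the spiked form $\Sigma+\vartheta m_im_i^\top$, with $\vartheta\ge0$. Since $\|m_im_i^\top-m_jm_j^\top\|\le\|m_i-m_j\|$, Assumption 1 holds with the lengths $2\vartheta\sqrt{\mathrm{mis}(i,j)}$. In this model, the single initial message proposed in [1] supplies a valid graph.

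## 6 Limitations

The convex bounds differ by the factor $\Xi_C$, and by $\log(1/\epsilon)$ on the additive term. The factor $\Xi_C$ is not polylogarithmic and its constants are large. Algorithm 1 therefore establishes the complexity but is not a practical method, and we report no experiments.

We assume exact gradients, exact local solves in the convex case, and a server that chooses whom to contact. The lower bounds are worst-case over the losses compatible with the graph. They concern high dimension and oracle access, and they count contacts rather than bits or parallel rounds.

## 7 Conclusions and future research

Up to subpolynomial factors, a similarity graph affects worst-case communication only through its $k$-median costs. It remains open whether $\Xi_C$ can be made polylogarithmic, and whether the same rates are attainable when the graph must be learned during training.

# Appendices

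## A Proof of Theorems 1 and 2

### A.1 Preliminary results

We write $B_F(u,x)=F(u)-F(x)-\langle\nabla F(x),u-x\rangle$. Part (b) of the first lemma is the argument of [14], included for completeness.

**Lemma A.1 (Use of proximal points).** *Let $F$ be convex and differentiable, with a minimizer $w_F$.*

*(a) If (2) holds, then $\|\nabla F(y)\|\le2\lambda\|z-w_F\|$.*

*(b) If every call to Prox in Acc returns a point satisfying (2), then*
$$F(y_N)-F(w_F)\le2\lambda\|y_0-w_F\|^2/N^2 .$$
*If also $F$ is $\sigma$-strongly convex and $N\ge4\sqrt{\lambda/\sigma}$, then $\|y_N-w_F\|\le\frac12\|y_0-w_F\|$.*

*Proof.* With $g=\nabla F(y)$, squaring (2) gives $\|g\|^2/(2\lambda)\le\langle g,z-y\rangle$. Adding $\langle g,y-w_F\rangle\ge0$ to the right side proves (a).

For (b), put $g=\nabla F(y_{t+1})$. By convexity, the increment of $A_t(F(y_t)-F(w_F))+\frac12\|u_t-w_F\|^2$ is at most
$$A_t\langle g,y_{t+1}-y_t\rangle+a_t\langle g,y_{t+1}-u_t\rangle+\frac{a_t^2}2\|g\|^2=A_{t+1}\Big(\langle g,y_{t+1}-z_t\rangle+\frac{\|g\|^2}{2\lambda}\Big)\le0 .$$
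Also $\sqrt{A_{t+1}}-\sqrt{A_t}\ge a_t/(2\sqrt{A_{t+1}})=1/(2\sqrt\lambda)$, so $A_N\ge N^2/(4\lambda)$. This proves the first claim, and strong convexity gives the second. ∎

The next lemma shows that a small admixture of perturbed evaluations lets the curvature of a convex loss control its increments.

**Lemma A.2 (Perturbed loss).** *Let $\chi$ be convex and differentiable, with $\chi(0)=0$ and $\nabla\chi(0)=0$. Define*
$$\Phi(w)=(1-\theta)\chi(w)+\frac\theta J\sum_{l=1}^J\beta^{-l}\chi(\beta^lw).\tag{3}$$
*Then $(1-\theta)\chi\le\Phi\le\chi$, and for all $u,x$,*
$$\Phi(u)-\Phi(x)\le\Big(1+\frac J\theta\Big)B_\Phi(u,x)+\theta\langle\nabla\Phi(x),x\rangle+\langle\nabla\chi(\beta^Jx),u-x\rangle .$$

*Proof.* The first claim follows from $0\le\chi(\beta^lw)\le\beta^l\chi(w)$.

Put $g_l=\nabla\chi(\beta^lx)$. Expanding the definitions gives, for $1\le l\le J$,
$$\beta^l\langle g_{l-1}-g_l,u-x\rangle=B_\chi(\beta^lu,\beta^lx)+B_\chi(\beta^lx,\beta^{l-1}x)-B_\chi(\beta^lu,\beta^{l-1}x).$$
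The last divergence is nonnegative. The middle one is at most its sum with the reversed divergence, which equals
$$(\beta^{l-1}-\beta^l)\langle g_{l-1}-g_l,x\rangle=\theta\beta^l\langle g_{l-1}-g_l,x\rangle .$$
Divide by $\beta^l$ and sum over $l=k+1,\dots,J$. We have $\sum_{l=1}^J\beta^{-l}B_\chi(\beta^lu,\beta^lx)\le(J/\theta)B_\Phi(u,x)$ and $\langle g_J,x\rangle\ge0$. Hence, for $0\le k\le J$,
$$\langle g_k-g_J,u-x\rangle\le\frac J\theta B_\Phi(u,x)+\theta\langle g_k,x\rangle .$$
Since $\nabla\Phi(x)$ is a convex combination of $g_0,\dots,g_J$, it may replace $g_k$ in this inequality. Adding $B_\Phi(u,x)$ to both sides finishes the proof. ∎

**Proof of Lemma 1.** By construction, $\mathbb E\tilde q=q$ and $\sum_i\tilde q_iv_i=V$, so the surrogate is admissible. There are fewer than $2m$ cells. By (1) and the choice of $b_c$,
$$\sum_cP_cr_c\le m\lambda,\qquad b_c\ge M,\qquad\omega_ar_c\le\frac\lambda{2M}\quad\text{for each draw $a$ in cell $c$}.\tag{4}$$
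Thus $\sum_cb_c\le4Mm$, and the size is at most $12Mm$. The sampling has finitely many outcomes, so all expectations below are finite.

*Step 1: a perturbed objective.* Translate so that $y=0$ and $\Psi(0)=0$. Put
$$U(w)=\langle\nabla\Psi(0),w\rangle+\frac\lambda2\|w\|^2,\qquad G=\frac{\|\nabla\Psi(0)\|^2}{2\lambda}=-\min U .$$
The functions $\chi_i(w)=B_{\Psi_i}(w,0)-\frac\lambda2\|w\|^2$ satisfy the hypotheses of Lemma A.2, and $\Psi=U+\sum_iq_i\chi_i$. For a draw $a$, put $\chi^a=\sum_i\nu_{a,i}\chi_i$, and let $\Phi^a$ be its transform (3). After dropping an additive constant from $\tilde\Psi$,
$$\tilde\Psi=U+\sum_a\omega_a\chi^a\ \ge\ H:=U+\sum_a\omega_a\Phi^a .$$

For a draw $a$ in cell $c$, the function $\chi^a-\chi_c$ is $r_c$-smooth by Assumption 1. So for any two draws $a,e$ in that cell, $\chi^a-\chi^e$ and $\Phi^a-\Phi^e$ are $2r_c$-smooth.

Let $x$ minimize $H$. Since $H$ is $\lambda$-strongly convex, $\nabla H(0)=\nabla\Psi(0)$ and $\nabla H(x)=0$, we have
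$$\|x\|^2\le\frac{2G}\lambda,\qquad\sum_a\omega_a\langle\nabla\Phi^a(x),x\rangle=-\langle\nabla\Psi(0),x\rangle-\lambda\|x\|^2\le\frac G2 .\tag{5}$$

*Step 2: replacing one draw.* Fix a draw $a$ in cell $c$ and replace it by an independent copy. Denote the resulting objects by $\chi'$, $\Phi'$, $H'$ and $x'$. Exchanging the draw with its copy preserves the joint law. Therefore
$$\Gamma_a:=\mathbb EB_H(x',x)=\mathbb E[H(x')-H'(x')]=\omega_a\mathbb E[\Phi^a(x')-\Phi^a(x)].\tag{6}$$
We will bound the right side by Lemma A.2, for which we need two estimates.

First, the draws in a cell share their curvature. Each of the $b_c$ draws $e$ in cell $c$ satisfies $B_{\Phi^a}(x',x)\le B_{\Phi^e}(x',x)+r_c\|x'-x\|^2$. Averaging over $e$ and using (4),
$$\omega_aB_{\Phi^a}(x',x)\le\frac1M\Big(\sum_e\omega_eB_{\Phi^e}(x',x)+\frac\lambda2\|x'-x\|^2\Big)\le\frac1MB_H(x',x).\tag{7}$$

Second, we use the exchange symmetry, then the monotonicity of $\nabla\chi'$, then the smoothness of $\chi^a-\chi'$:
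$$\begin{aligned}2\,\mathbb E\langle\nabla\chi^a(\beta^Jx),x'-x\rangle&=\mathbb E\langle\nabla\chi^a(\beta^Jx)-\nabla\chi'(\beta^Jx'),x'-x\rangle\\&\le\mathbb E\langle\nabla\chi^a(\beta^Jx)-\nabla\chi'(\beta^Jx),x'-x\rangle\\&\le r_c\,\mathbb E\big[\beta^{2J}\|x\|^2+\|x'-x\|^2\big].\end{aligned}$$
By (4), (5) and $\frac\lambda2\mathbb E\|x'-x\|^2\le\Gamma_a$, this gives
$$\omega_a\mathbb E\langle\nabla\chi^a(\beta^Jx),x'-x\rangle\le\frac{\omega_ar_c\beta^{2J}G}\lambda+\frac{\Gamma_a}{2M}.\tag{8}$$

Lemma A.2 and (6)–(8) now yield
$$\Gamma_a\le\frac{J/\theta+2}M\,\Gamma_a+\theta\omega_a\mathbb E\langle\nabla\Phi^a(x),x\rangle+\frac{\omega_ar_c\beta^{2J}G}\lambda .$$
The first coefficient equals $1/2$. Sum over all draws, and use (4), (5) and $m\beta^{2J}\le\theta$. We obtain $\sum_a\Gamma_a\le3\theta G$.

*Step 3: conclusion.* Let $\bar H$ be the pointwise mean of $H$. In (6), the point $x'$ is independent of $\Phi^a$ and has the law of $x$. Hence $\sum_a\Gamma_a=\mathbb E[\bar H(x)-H(x)]$. Since $\min\Psi\le0$, Lemma A.2 also gives
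$$\bar H\ge(1-\theta)\Psi+\theta U\ge\min\Psi-\theta G .$$
It follows that $\mathbb E\min\tilde\Psi\ge\mathbb EH(x)\ge\min\Psi-4\theta G$. On the other hand, $\mathbb E\tilde\Psi(w_\Psi)=\min\Psi$. Strong convexity of $\tilde\Psi$ gives $\frac\lambda2\mathbb E\|w_{\tilde\Psi}-w_\Psi\|^2\le4\theta G$, as claimed. ∎

### A.2 Main results for convex analysis

**Lemma A.3 (Cost of one proximal point).** *Let Assumptions 1 and 2 hold, let $F$ be admissible, and let $\lambda_0\ge V/C^2$ be positive. Then $\mathrm{Prox}(F,z,\lambda_0)$ almost surely returns a $\lambda_0$-proximal point. Its expected number of queries is at most $C\exp(O(\sqrt{\log C\log\log C}))$.*

*Proof.* Put $\lambda_j=R^{2j}\lambda_0$ and $m_j=\sqrt{V/\lambda_j}\le C/R^j$. Let $j_\star\le\lceil h/\log_2R\rceil$ be the first index with $m_j\le1$. Let $T_j(n)$ be the supremum of the expected number of queries of $\mathrm{Prox}(F,z,\lambda_j)$, over all $z$ and all admissible $F$ of size at most $n$. We argue by downward induction on $j$, writing $\lambda=\lambda_j$.

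For $j=j_\star$, line 1 returns a point $y$ with
$$\nabla F(y)+\lambda(y-z)=\nabla(F-F_s)(y)-\nabla(F-F_s)(z).$$
By (1), $F-F_s$ is $V$-smooth, and $V\le\lambda$. So (2) holds, and $T_{j_\star}(n)\le n+2\le3n$.

For $j<j_\star$, the exit condition of the loop is exactly (2). It holds once $\|\nabla\Psi(y)\|\le\frac\lambda2\|z-w_\Psi\|$, because then $\|y-w_\Psi\|\le\frac12\|z-w_\Psi\|\le\|y-z\|$. By Lemma A.1(a), the initial $y$ has $\|\nabla\Psi(y)\|\le2R^2\lambda\|z-w_\Psi\|$. So the loop ends after at most $K$ acceptances.

Consider one pass, and put $\eta=\|\nabla\Psi(y)\|/(8R^2\lambda)$. Since $\nabla\tilde\Psi(y)=\nabla\Psi(y)$, Lemma A.1(b) gives
$$\|x-w_{\tilde\Psi}\|\le2^{-K}\|y-w_{\tilde\Psi}\|\le\eta .$$
By Lemma 1 and Markov's inequality, $\|w_{\tilde\Psi}-w_\Psi\|\le\eta$ with conditional probability at least $1-256R^4\theta=1/2$. In that case Lemma A.1(a) gives $\|\nabla\Psi(y')\|\le4R^2\lambda\eta=\frac12\|\nabla\Psi(y)\|$, and the pass is accepted. The expected number of passes is therefore at most $2K$.

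Whether a pass is executed depends only on the past, so we may add the conditional expected costs. With $n'=12Mm_j=12MRm_{j+1}$,
$$T_j(n)\le(2K+1)\big(T_{j+1}(n)+n\big)+2K\big[n'+4RK\big(T_{j+1}(n')+n'\big)\big].$$
Suppose that $T_{j+1}(n)\le A(n+12MRm_{j+1})$ for all $n$, with $A\ge3$. Then
$$T_j(n)\le6KA(n+n')+26K^2ARn'\le32K^2A\,(n+12MRm_j).$$
Consequently $T_0(C)\le39(32K^2)^{j_\star}MRC$. Finally, $M=O(R^8\log(CR))$, and both $\log R$ and $j_\star\log(32K^2)$ are $O(\sqrt{h\log h})$. ∎

**Proof of Theorem 1.** Accuracy follows from Lemmas A.1(b) and A.3. Each step of the outer Acc costs one call to Prox and $C$ gradient queries. There are $O(\sqrt{\lambda/\mu}\log(1/\epsilon))$ steps in (a), and $O(W\sqrt{\lambda/\epsilon})$ steps in (b). In the two cases respectively,
$$C\sqrt{\lambda/\mu}\le C+\sqrt{V/\mu},\qquad CW\sqrt{\lambda/\epsilon}\le C+W\sqrt{V/\epsilon}.$$
Since $V\le h\Lambda_1$, Lemma A.3 gives both bounds. ∎

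### A.3 Main results for nonconvex analysis

**Proof of Theorem 2.** The triangle inequality gives $L_\ell\le2\rho_{2^{\ell-1}}$, so $2^\ell L_\ell^2\le8\Lambda_{1/2}^2$. The function $\varphi=f-f_s$ is $\rho_1$-smooth, and $\rho_1\le\lambda/12$. Since $f$ is bounded below, so is $\Theta_t$, and the local descent terminates.

Put
$$\xi_t=\sum_\ell e_t^\ell-\nabla\varphi(w_t),\qquad z_t=w_{t+1}-w_t,\qquad\Sigma=\sum_{t<T}\mathbb E\|z_t\|^2 .$$
A sampled increment of level $\ell$ at time $t$ is conditionally unbiased, because the terms with $d_{\ell i}=0$ have constant gradients. Its norm is at most $L_\ell\|z_{t-1}\|$. The centered increments are orthogonal across times and levels, and one of level $\ell$ enters fewer than $2^\ell$ of the errors $\xi_t$. Hence
$$\sum_{t<T}\mathbb E\|\xi_t\|^2\le\sum_\ell2^\ell L_\ell^2\,\Sigma\le8h\Lambda_{1/2}^2\Sigma\le\frac{\lambda^2}{16}\Sigma .\tag{9}$$

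Let $\Omega_t=\Theta_t(w_t)-\Theta_t(w_{t+1})\ge0$. Smoothness of $\varphi$ gives
$$f(w_{t+1})-f(w_t)\le-\Omega_t-\langle\xi_t,z_t\rangle-\frac{\lambda-\rho_1}2\|z_t\|^2 .$$
Summing, and using Cauchy–Schwarz with (9), we get
$$\sum_t\mathbb E\Omega_t+\Big(\frac{11}{24}-\frac14\Big)\lambda\Sigma\le\Delta .$$
Thus $\lambda\Sigma\le5\Delta$. Each local step lowers $\Theta_t$ by at least $\epsilon^2/(32(L+\lambda))$, which gives the bound on local steps.

Next,
$$\nabla f(w_{t+1})=\nabla\Theta_t(w_{t+1})-\lambda z_t-\xi_t+\nabla\varphi(w_{t+1})-\nabla\varphi(w_t).$$
Minkowski's inequality therefore gives
$$\big(\mathbb E\|\nabla f(\hat w)\|^2\big)^{1/2}\le\frac\epsilon4+\frac{4\lambda}3\sqrt{\frac\Sigma T}\le\frac\epsilon4+3\sqrt{\frac{\lambda\Delta}T}\le\frac\epsilon2 .$$

An exact gradient of $\varphi_\ell$ involves at most $2^{\ell+1}$ clients, and a sampled increment involves two. So level $\ell$ uses at most $2^{\ell+1}\lceil T/2^\ell\rceil+2T$ contacts. The local descents add $T$, for a total of $O(C+hT)$. ∎

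## B Proof of Theorems 3 and 4

### B.1 Preliminary results

The first lemma extracts many disjoint groups of clients from any graph. The functions $\psi_j$ are those in the proof of Theorem 3 of [21].

**Lemma B.1 (Groups of clients).** *Let $\alpha\in\{1/2,1\}$ and $\Lambda_\alpha>0$. There are an integer $2\le m\le C$ and functions $\psi_1,\dots,\psi_m:\mathcal C\to[0,\delta]$ with disjoint supports such that, for all $i,i'$ and $j$,*
$$\sum_{l=1}^m|\psi_l(i)-\psi_l(i')|\le d(i,i'),\qquad\sum_{n\in\mathcal C}p_n\psi_j(n)=\kappa:=\frac{\Lambda_\alpha}{8m^{1+\alpha}} .$$

*Proof.* Let $k$ attain $\Lambda_\alpha$. Then $\rho_{2k}\le2^{-\alpha}\rho_k\le\frac34\rho_k$. So some $m\in(k,2k]$ satisfies
$$\rho_{m-1}-\rho_m\ge\frac{\rho_k}{4k}\ge2\kappa>0 .$$
A set $S=\{c_1,\dots,c_m\}$ attaining $\rho_m$ thus has exactly $m$ elements. Define
$$\psi_j(i)=\tfrac12\big[d(i,S\setminus\{c_j\})-d(i,S)\big].$$
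This function is 1-Lipschitz, and it is positive only where $c_j$ is the unique nearest center. Its mean is at least $\frac12(\rho_{m-1}-\rho_m)\ge\kappa$. If $\psi_j(i)>0$ and $\psi_l(i')>0$ with $j\ne l$, then
$$\psi_j(i)+\psi_l(i')\le\tfrac12\big[d(i,c_l)-d(i,c_j)+d(i',c_j)-d(i',c_l)\big]\le d(i,i').$$
In all other cases, at most one term of the required sum is nonzero. Finally, scale each $\psi_j$ down so that its mean is exactly $\kappa$. ∎

We call the support of $\psi_j$ *group $j$*. For any differentiable $g_0$ and any 1-smooth $g_1,\dots,g_m$, the losses
$$f_i=g_0+\sum_{j=1}^m\psi_j(i)g_j\qquad\text{satisfy Assumption 1, and}\qquad f=g_0+\kappa\sum_{j=1}^mg_j .\tag{10}$$

**Lemma B.2 (The additive term).** *Each task in Theorems 3(a) and 4 requires more than $C/2$ contacts.*

*Proof.* Take independent uniform signs $\xi_i$, parameters $\sigma,W>0$, and
$$f_i(w)=\frac\sigma2\|w\|^2-\frac{\sigma W\xi_i}{p_i\sqrt C}\,w_i .$$
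All differences are linear, so Assumption 1 holds, and $w_\star=W\xi/\sqrt C$.

Fix the random seed of an algorithm with at most $C/2$ contacts. Flipping the signs of all uncontacted clients is an involution that preserves the transcript and moves $w_\star$ by at least $\sqrt2\,W$. So $\|\hat w-w_\star\|\le W/2$ has probability at most $1/2$.

Use $\sigma=\mu$ for Theorem 3(a). For Theorem 4, use $\sigma=2\epsilon^2/\Delta$ and $W=2\epsilon/\sigma$. ∎

This settles the case $\Lambda_\alpha=0$, which we exclude from now on.

**Lemma B.3 (Hidden directions).** *Let $u_1,\dots,u_n$ be uniformly random orthonormal vectors in $\mathbb R^D$, with $D>n$. Let $I$ be a random index set, and let $z$ be a random vector with $\|z\|\le Z$. Suppose that, for each fixed $I_0$, both $\mathbf 1\{I=I_0\}$ and $z\mathbf 1\{I=I_0\}$ depend only on $(u_t)_{t\in I_0}$ and on randomness independent of the vectors. Then*
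$$\mathbb P\big(|\langle u_t,z\rangle|\ge\zeta\text{ for some }t\notin I\big)\le\frac{nZ^2}{\zeta^2(D-n)} .$$

*Proof.* Given $(u_t)_{t\in I_0}$, each remaining vector is uniform on the unit sphere of a subspace of dimension at least $D-n$. Apply Markov's inequality to $\langle u_t,z\rangle^2$ on the event $I=I_0$, and sum over $t$ and $I_0$. ∎

### B.2 Main results for convex analysis

**Proof of Theorem 3.** Apply Lemma B.1 with $\alpha=1$. Define $\tau>0$ by $\cosh\tau=1+\mu/\kappa$, so that
$$\tau\le\sqrt{2\mu/\kappa}=4m\sqrt{\mu/\Lambda_1}.$$
Put $N=\lfloor\tau^{-1}\ln(1/(2\epsilon))\rfloor$. We show that, if $N\ge1$, more than $Nm/32$ contacts are required. Together with Lemma B.2 this proves (a), because
$$\max\Big\{\frac{Nm}{32},\frac C2\Big\}\ge\frac{(N+1)m}{64}\ge\frac1{256}\sqrt{\frac{\Lambda_1}\mu}\,\ln\frac1{2\epsilon}.$$

*The instance.* Put $T=2N-1$, and draw uniformly random orthonormal vectors $u_0,\dots,u_T$. Independently, draw owners $o_1,\dots,o_T\in\{1,\dots,m\}$. The first is uniform, and each later one is uniform among the values different from its predecessor. For $b,\zeta>0$ chosen below, use (10) with
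$$g_0(w)=\frac\mu2\|w\|^2-b\langle u_0,w\rangle,\qquad g_j(w)=\tfrac12\operatorname{dist}(w,\mathcal K_j)^2,$$
$$\mathcal K_j=\{w:\ \|w\|\le2,\ \langle u_{t-1}-u_t,w\rangle\le\zeta\text{ whenever }o_t=j\}.$$
Each $g_j$ with $j\ge1$ is convex and 1-smooth, so Assumptions 1 and 2 hold. We call the $t$-th linear constraint *link $t$*.

The links of one group have orthogonal normals, and they define a polyhedron containing $0$. Projection onto this polyhedron does not increase norms. Hence, for $\|w\|\le2$ and $x_t=\langle u_t,w\rangle$,
$$f(w)=\frac\mu2\|w\|^2-bx_0+\frac\kappa4\sum_{t=1}^T(x_{t-1}-x_t-\zeta)_+^2 .\tag{11}$$

Let $x$ be the unit vector with $x_t\propto\cosh(\tau(T+\frac12-t))$, and put $b=\mu x_0+\frac\kappa2(x_0-x_1)$. The entries of $x$ decrease. With $x_{T+1}=x_T$, they satisfy $\mu x_t=\frac\kappa2(x_{t-1}-2x_t+x_{t+1})$ for $1\le t\le T$. So $\sum_tx_tu_t$ minimizes the right side of (11) when $\zeta=0$. Since $x_{t+1}\ge e^{-\tau}x_t$,
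$$\sum_{t\ge N}x_t^2\ge e^{-2\tau N}\sum_{t<N}x_t^2\ge\tfrac12e^{-2\tau N}\ge2\epsilon^2 .$$

The coordinates of the minimizer of (11) depend continuously on $\zeta$, and they do not depend on $D$ or on the random choices. Fix $0<\zeta\le\epsilon/(5\sqrt N)$ so small that $\|w_\star\|\le1.1$ and the coordinates $t\ge N$ of $w_\star$ have norm at least $1.3\epsilon$. Then every successful output satisfies
$$\|\hat w\|\le2\qquad\text{and}\qquad|\langle u_t,\hat w\rangle|\ge\zeta/2\ \text{ for some }t\ge N.\tag{12}$$

*A simulated run.* Given $u_0$, any query to a client in group $j$ can be answered from one projection onto $\mathcal K_j$. This is clear for gradient queries. A local solve amounts to minimizing $\frac a2\|w-z\|^2+\frac\psi2\operatorname{dist}(w,\mathcal K_j)^2$ for known $a,\psi,z$, and its solution is $z+\frac\psi{a+\psi}(\mathrm{proj}_{\mathcal K_j}z-z)$. Clients outside all groups reveal only $u_0$.

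The simulation keeps a counter $\ell$, initially $0$. When a contact with group $j$ begins and $o_{\ell+1}=j$, the counter increases by one, and we say that a link *opens*. During the contact, projections onto $\mathcal K_j$ are computed with all links $t>\ell$ omitted. The answers thus depend on the vectors only through $u_0,\dots,u_\ell$.

Consecutive owners differ, so $o_{\ell+1}\ne j$ throughout the contact. Every omitted link of group $j$ therefore involves only vectors $u_t$ with $t>\ell$. If a simulated projection has inner product less than $\zeta/2$ in absolute value with all these vectors, it lies in $\mathcal K_j$ and equals the true projection.

Apply Lemma B.3 to each of the at most $Q$ simulated projections, and to $\hat w\mathbf 1\{\|\hat w\|\le2\}$. With probability $1-o(1)$ as $D\to\infty$, the true and simulated runs coincide, and (12) fails unless the counter reaches $N$.

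*Counting contacts.* Fix the seed, the vectors and $o_1,\dots,o_{t-1}$. Until link $t$ opens, the simulated answers do not depend on the remaining owners. After link $t-1$ opens (or from the start, if $t=1$), the algorithm therefore follows a fixed sequence of clients until it meets group $o_t$. This owner is uniform on at least $m-1$ values.

Call link $t$ *fast* if it opens within $(m-1)/8$ of these contacts. This has probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, fewer than $N/2$ of the first $N$ links are fast. On that event, reaching $\ell=N$ takes more than $N(m-1)/16\ge Nm/32$ contacts.

An algorithm with at most $Nm/32$ contacts thus succeeds with probability at most $1/4+o(1)$ over the random instance. The same bound holds on some fixed instance, which proves (a).

For (b), apply (a) with strong convexity $32\epsilon/W^2$ and relative accuracy $1/4$. The rescaling $f_i\mapsto a^2f_i(\cdot/a)$ preserves both assumptions, so we may arrange $\|w_\star\|=W$ in the hard instances. Then $f(\hat w)-f(w_\star)\le\epsilon$ implies $\|\hat w-w_\star\|\le W/4$. ∎

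### B.3 Main results for nonconvex analysis

**Proof of Theorem 4.** Apply Lemma B.1 with $\alpha=1/2$. Fix two infinitely differentiable functions with bounded first and second derivatives:

- an odd function $\phi:\mathbb R\to(-1,1)$ with $0<\phi'\le1$, $\phi(2)\ge0.9$, and $\phi(z)=z$ for $|z|\le1/2$;
- a nondecreasing function $\gamma$ that equals $0$ on $(-\infty,0.6]$ and $1$ on $[0.7,\infty)$.

Put $\eta=\frac13\min_{[-2,2]}\phi'$.

*A chain of blocks.* For $x\in\mathbb R^{T\times m}$, set $s_0=1$ and $s_t=\frac1m\sum_j\phi(\sqrt m\,x_{tj})$. Define
$$H=-\sum_{t=1}^T\gamma(s_{t-1})(1+s_t),\qquad H_j=-\sum_{t=1}^T\gamma(s_{t-1})\phi(x_{tj})\quad(1\le j\le m),$$
$$H_0=H-\frac1{\sqrt m}\sum_{j=1}^mH_j=-\sum_{t=1}^T\gamma(s_{t-1})\Big[1+\frac1m\sum_{j=1}^m\big(\phi(\sqrt m\,x_{tj})-\sqrt m\,\phi(x_{tj})\big)\Big].$$
We have $\|\nabla s_t\|\le1$ and $\|\nabla^2s_t\|\le\sup|\phi''|$, and each block of variables occurs in at most two terms. So $H,H_1,\dots,H_m$ are $O(1)$-smooth, and $H_0$ is $O(\sqrt m)$-smooth. All these functions have bounded gradients, and $-2T\le H\le0$.

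We claim that
$$s_T<0.7\quad\Longrightarrow\quad\|\nabla H(x)+\eta x\|>\eta/4 .\tag{13}$$
Let $t$ be the first index with $s_t<0.7$. Then $\partial H/\partial s_t\le-\gamma(s_{t-1})=-1$. More than $m/10$ indices $j$ have $z_j:=\sqrt m\,x_{tj}\le2$, since otherwise $s_t\ge0.81-0.1>0.7$. For each such $j$, the $(t,j)$ entry of $\nabla H(x)+\eta x$ is at most $(-\phi'(z_j)+\eta z_j)/\sqrt m\le-\eta/\sqrt m$. This proves (13).

*The instance.* Let $U\in\mathbb R^{D\times Tm}$ have uniformly random orthonormal columns. For $Z>0$, put
$$\varrho(w)=2Z\,\phi\Big(\frac{\|w\|}{2Z}\Big)\frac w{\|w\|},\qquad\varrho(0)=0 .$$
This map is the identity for $\|w\|\le Z$. It is bounded by $2Z$ and is 1-Lipschitz. Its second derivative is $O(1/Z)$, uniformly in $D$.

Write $\hat H(w)=H(U^\top\varrho(w))$, and define $\hat H_0,\dots,\hat H_m$ likewise. Choose $Z$ large in terms of $T$ and $m$. Then $\hat H_1,\dots,\hat H_m$ are $c_1$-smooth for an absolute constant $c_1$, the function $\hat H_0$ is $O(\sqrt m)$-smooth, and $\eta Z>\sup\|\nabla H\|+\eta$. If $s_T<0.7$ at $x=U^\top\varrho(w)$, then
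$$\|\nabla\hat H(w)+\eta w\|>\eta/4 .\tag{14}$$
For $\|w\|<Z$ this follows from (13) after multiplying by $U^\top$. For $\|w\|\ge Z$ it follows from the choice of $Z$.

Now set
$$\lambda=\frac{\kappa\sqrt m}{c_1}=\frac{\Lambda_{1/2}}{8c_1m},\qquad a=\frac{4\epsilon}{\lambda\eta},\qquad T=\Big\lfloor\frac{\eta^2\lambda\Delta}{32\epsilon^2}\Big\rfloor .$$
Suppose that $T\ge1$, and use (10) with
$$g_0(w)=\lambda a^2\hat H_0(w/a)+\frac{\lambda\eta}2\|w\|^2,\qquad g_j(w)=\frac{a^2}{c_1}\hat H_j(w/a).$$
Then $f(w)=\lambda a^2\hat H(w/a)+\frac{\lambda\eta}2\|w\|^2$, so $f(0)-\inf f\le2T\lambda a^2\le\Delta$. Each $f_i$ is $O(\kappa m+\delta)$-smooth, and $\kappa m\le\delta$. Assumptions 1 and 3 therefore hold. By (14), $\|\nabla f(w)\|>\epsilon$ whenever $s_T<0.7$ at $x=U^\top\varrho(w/a)$.

*A simulated run.* Keep a counter $\ell$ and a set $A\subseteq\{1,\dots,m\}$, initially $0$ and $\emptyset$. The *revealed* coordinates are all those in blocks $t\le\ell$, together with $(\ell+1,j)$ for $j\in A$. When a contact with group $j$ begins, add $j$ to $A$. If now $|A|>m/2$, increase $\ell$ by one and reset $A=\{j\}$. Answer the queries using the functions in which all unrevealed coordinates are replaced by zero.

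During a contact with group $j$, we always have $j\in A$ and $|A|\le m/2$. Suppose that every unrevealed coordinate of $x=U^\top\varrho(w/a)$ is smaller than $1/(10\sqrt m)$ in absolute value. Then $s_t<0.6$ for all $t\ge\ell+1$, both before and after these coordinates are replaced by zero. So all terms with $t\ge\ell+2$ vanish near $x$.

Near $x$, term $\ell+1$ of $H_0$ does not depend on the unrevealed coordinates, because $\phi$ is linear near zero. Term $\ell+1$ of $H_j$ involves only revealed coordinates, as do all earlier terms. The simulated value and gradient are therefore the true ones. The same holds for clients outside all groups, whose loss is $g_0$.

The revealed set only grows, and the simulated answers depend only on the revealed columns of $U$. Apply Lemma B.3 to $\varrho(w/a)$ for each query and for the output. With probability $1-o(1)$ as $D\to\infty$, the two runs coincide, and the output has $s_T<0.6$ unless $\ell$ reaches $T$.

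Reaching $\ell=T$ takes more than $T\lfloor m/2\rfloor$ contacts. Together with Lemma B.2, which also covers $T=0$, the number of contacts required is at least
$$\max\Big\{T\Big\lfloor\frac m2\Big\rfloor,\frac C2\Big\}\ge\frac{(T+1)m}6\ge\frac{\eta^2}{1536\,c_1}\cdot\frac{\Lambda_{1/2}\Delta}{\epsilon^2}.$$
The left side is also at least $C/2$, which completes the proof. ∎
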